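# A Short Correctness Proof for Cooperative Triangulation in MSBNs

Claude

*Autonomous unpublished manuscript*

## Abstract

To compile a multiply sectioned Bayesian network (MSBN), agents arranged in a hypertree must triangulate the union of their graphs while exchanging only links between shared nodes. Xiang's algorithm CoTriangulate does this by depth-first elimination. Its correctness proof passes from two agents to a hyperstar and then to a hypertree, using three inductions and two auxiliary versions of the algorithm.

We give a direct proof: on any cycle of length at least four, the first node to be eliminated for the last time supplies a chord. The original proof tacitly assumes that every call brings the called agent up to date on the shared links. We need this only for the last call of the root, and we show by example that it cannot be omitted there. The iterated algorithm SafeCoTriangulate is proved correct with no such assumption on calls, provided that the fill-ins of its test step are communicated like the others.

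## 1 Introduction

A multiply sectioned Bayesian network (MSBN) divides a probabilistic model among agents whose subdomains overlap [7]. Before inference, the union of the agents' moral graphs has to be made chordal. When the agents keep their internal structures private, none of them sees this union, and they have to triangulate it by passing messages.

Xiang [4] proposed the algorithm CoTriangulate for this task. His main theorem (Theorem 11 of [4]) states that, on termination, adjacent agents agree on the links among their shared nodes and the union of all graphs is chordal. He first treats two agents (Proposition 8). He then treats a hyperstar by induction on its leaves, using a modified algorithm (Proposition 9). A second induction establishes the timing of the recursive calls (Lemma 10). A third, applied to another modified algorithm, reduces the hypertree to the hyperstar. The method is also covered in the monograph [5]. We know of no earlier proof by a different route.

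We replace this chain with one lemma, proved by looking at the last elimination in which a given link takes part. The proof of the main theorem uses no induction and no outside result. It covers every hypertree with at least two agents, every root, and every choice of elimination orders that the algorithm allows.

One line of the pseudocode in [4] has two readings, and the theorem is false under the narrower one.¹ We therefore state the hypothesis that is needed: the last call of the root must bring the called agent up to date on their shared links. The argument in [4] relies on this property at every call, so our hypothesis is weaker than the one used there.

Several ingredients are due to others. The problem and the algorithms are Xiang's. Finding a chord at the first eliminated node of a cycle is the classical argument that elimination yields a chordal graph [1, 3]. Agreement after an inward and an outward pass is the usual reasoning for junction trees [2]. Closest in spirit is the work of Xiang and Jensen [6, Section 4]. For a different algorithm, and with proofs omitted, they describe how one inward pass of fill-ins realizes an elimination of the union from the leaves of the hypertree. In CoTriangulate a node is eliminated many times, by different agents and in conflicting orders. Our contribution is a short argument showing that only its last elimination matters.

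Section 2 fixes the terminology and Section 3 states the problem. Section 4 recalls the algorithm and separates the two readings by an example. The proof is in Section 5. Section 6 applies it to SafeCoTriangulate.

¹ Numbering and pseudocode refer to the manuscript of [4] marked "To appear in Networks". We have not compared it with the journal text or with [5], where the line may read differently, and we claim no priority for the correction.

## 2 Graph-theoretical terminology

Graphs are finite, simple and undirected, and $xy$ denotes the link between nodes $x$ and $y$. A link is *within* a set $S$ if both its ends are in $S$. The *union* of several graphs consists of all their nodes and all their links. Two graphs are *graph-consistent* if they have the same links within the set of their common nodes. A graph is *chordal* if every cycle of length at least four has a *chord*, that is, a link between two of its nodes that are not consecutive on it.

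An *elimination* of a graph $G$ is carried out on a *working copy* of $G$. The nodes are taken one at a time until none is left. A node is *eliminated* by linking its current neighbours pairwise and then deleting it from the working copy. The new links are called *fill-ins*, and they are also added to $G$. Nothing is ever deleted from $G$ itself.

## 3 The cooperative triangulation problem

At least two agents form the vertices of a tree, called the *hypertree*. Agent $A$ holds a graph $G_A$ over a node set $N_A$. The *d-sepset* of adjacent agents $A$ and $B$ is $S_{AB}=N_A\cap N_B$. As in [4, Section 4], the input graphs of adjacent agents are graph-consistent, and the *running intersection* property holds: a node that belongs to two agents belongs to every agent on the path between them.

We say that $A$ *eliminates toward* an adjacent agent $B$ when it performs an elimination of $G_A$ that takes all of $N_A\setminus N_B$ before any of $S_{AB}$. The order inside each of the two sets is arbitrary.

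The agents must add links so that each local graph and the union are chordal, subject to three requirements from [4].

**Requirement 1** *Each agent can eliminate its final graph toward each adjacent agent without fill-ins.*

**Requirement 2** *The final graphs of adjacent agents are graph-consistent.*

**Requirement 3** *An agent discloses to an adjacent agent only links within their d-sepset.*

Every message below meets Requirement 3 by construction. Requirement 1 is taken up in Section 6.

## 4 Cooperation by depth-first elimination

We restate Algorithms 4 to 6 of [4]. The choice of a root determines the parent and the children of each agent. An agent adds every link it receives to its graph.

**Algorithm 1 (DepthFirstEliminate, run by agent A)**

```
LINK := empty set;
for each child C of A, do
    eliminate toward C; let F be the fill-ins, and put F in LINK;
    [call] send C the links of F within S_AC;
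    let C run DepthFirstEliminate, and put the links it returns in LINK;
if A has a parent P, do
    eliminate toward P, and put the fill-ins in LINK;
    [return] send P the links of LINK within S_AP;
```

**Algorithm 2 (DistributeDlink, run by agent A)**

```
for each child C of A, do
    send C all links within S_AC that have been added to G_A so far;
    let C run DistributeDlink;
```

**Algorithm 3 (CoTriangulate)**

```
take any agent as the root;
let the root run DepthFirstEliminate and then DistributeDlink;
```

**Definition 1** *A message from $A$ to $B$ is* full *if, once it is received, $G_B$ contains every link of $G_A$ within $S_{AB}$.*

Every return is full, because a link of $G_A$ within $S_{AP}$ is an input link common to both agents, or came from $P$, or is in LINK. Every message of DistributeDlink is full, because the only links it omits within the d-sepset are common input links.

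For the calls, the meaning of $F$ matters. Under the *cumulative reading*, $F$ consists of all links by which $G_A$ now exceeds its input graph, and every call is full. Under the *narrow reading*, $F$ consists only of the links created by the latest elimination. The proof in [4] treats the calls as full: at each call it applies the two-agent result, which assumes graph-consistent graphs. The following example shows that the narrow reading can fail.

**Example.** The root $R$ has children $A$ and $B$, called in that order. Their graphs are:

| Agent | Nodes | Links |
|---|---|---|
| $R$ | $a,b,c,d$ | $ad,\ bc$ |
| $A$ | $a,b,p$ | $ap,\ pb$ |
| $B$ | $a,b,c,d,q$ | $ad,\ dq,\ qc,\ cb$ |

First $R$ eliminates toward $A$ in the order $(c,d,a,b)$, with no fill-in. Then $A$ uses $(p,a,b)$ and returns $ab$. Next $R$ eliminates toward $B$ in the order $(d,a,b,c)$, again with no fill-in. Under the narrow reading its call is empty, so $B$ does not learn of $ab$. Now $B$ uses $(q,a,d,c,b)$ and returns its only fill-in $cd$. The cycle $a,b,c,d$ has no chord in the union, and DistributeDlink creates none. With a full call, $B$ would have received $ab$, and eliminating $a$ would have produced the chord $bd$.

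The failure also occurs with connected graphs and more agents. Add to each graph a common node $z$, adjacent to all other nodes and always eliminated last. Further children of $R$, each holding a single link from $z$ to a private node, may then be called before $A$. The fill-ins stay the same.

We shall assume only that *the last call of the root is full*. This always holds under the cumulative reading. Under the narrow reading it holds when the root has a single child, and for any root it is ensured by using LINK in place of $F$ in that one call.

## 5 Correctness of cooperative triangulation

The next definition retains all that we need from DepthFirstEliminate.

**Definition 2** *In a* move *from $A$ to an adjacent agent $B$, agent $A$ eliminates toward $B$ and then sends $B$ some links of $G_A$ within $S_{AB}$. A* tour *is a finite sequence of moves such that:*

*(a) each move after the first is made by the recipient of the preceding move;*

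*(b) every agent moves at least once, and the message of its last move is full.*

During a tour every node is eliminated at least once. We say that a node *retires* when it is eliminated for the last time in the whole tour. The following lemma shows that each link is present when the first of its ends retires.

**Lemma 3** *Every link in the union at the end of a tour can be written as $xy$, where $y$ is a neighbour of $x$ in the working copy at the moment $x$ retires. In particular, $x$ retires before $y$.*

Proof:

The link is either a fill-in or was initially held by some agent, and every agent moves. So there is a move at whose end the mover holds the link. Take the last such move, say from $A$ to $B$. Since $A$ never loses a link, this is the last move of $A$, and its message is full.

Write the link as $xy$, with $x$ eliminated before $y$ in this move. Fill-ins join only nodes still in the working copy, so $xy$ is already there when $x$ is eliminated. It remains to show that $x$ is never eliminated again.

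This is clear if the tour ends here. Otherwise $B$ moves next, and by our choice of move it does not hold $xy$. As the message was full, one of $x,y$ is outside $N_B$. Nodes outside $N_B$ were eliminated first, so $x\notin N_B$. By running intersection, no agent on $B$'s side of the tree edge $AB$ has the node $x$. By (a), all later moves are made on that side, because $A$ never moves again. $\square$

**Proposition 4** *At the end of a tour, the union of the local graphs is chordal.*

Proof:

On a cycle of length at least four, let $x$ be the first node to retire, and let $y$ and $z$ be its neighbours on the cycle. By Lemma 3, applied to $xy$ and to $xz$, both $y$ and $z$ are neighbours of $x$ in the working copy when $x$ retires. Eliminating $x$ leaves them linked, so $yz$ is a chord. $\square$

We can now prove the main theorem. Parts (1) and (2) are Theorem 11 of [4], and part (3) is the consequence drawn there from Theorem 12.

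**Theorem 5** *Let CoTriangulate be run on an input as in Section 3, and suppose that the last call of the root is full, as it always is under the cumulative reading. On termination:*

*(1) the graphs of adjacent agents are graph-consistent;*

*(2) the union of the local graphs is chordal;*

*(3) each local graph is chordal.*

*Part (1) needs no assumption on the calls.*

Proof:

(1) Let $C$ be a child of $A$. The return from $C$ is full, and afterwards $C$ gains links only from $A$. So every final link of $G_C$ within $S_{AC}$ is in $G_A$. Conversely, the message from $A$ to $C$ in DistributeDlink is full, and $G_A$ does not change after it is sent.

(2) Each call or return, together with the elimination before it, is a move. These moves follow a depth-first traversal, so (a) holds and every agent moves. The last move of the root is its last call, and the last move of any other agent is its return. All of these are full, so DepthFirstEliminate is a tour. By Proposition 4 it makes the union chordal. DistributeDlink only copies links, which leaves the union unchanged.

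(3) Let $x,y\in N_A$, and suppose that some agent $B$ holds $xy$. All agents on the path from $B$ to $A$ have both nodes, so by (1) they all hold $xy$. Hence, for a cycle of $G_A$, the chord given by (2) belongs to $G_A$. $\square$

## 6 Elimination orders for all d-sepsets

One run of CoTriangulate need not meet Requirement 1 [4, Section 8]. Xiang therefore repeats it until a local test succeeds.

**Algorithm 4 (SafeCoTriangulate)**

```
repeat
    run CoTriangulate;
    [test] each agent eliminates toward each adjacent agent;
until the test produces no fill-in;
```

The fill-ins of a failed test stay in the local graphs, but [4] does not spell out how they reach a parent, as Requirement 2 demands. We count them as fill-ins of the next round: each agent starts that round with its test fill-ins in LINK.

**Theorem 6** *On an input as in Section 3, with test fill-ins treated as above and under either reading of $F$, SafeCoTriangulate halts. Its output meets Requirements 1 to 3, and the local graphs and their union are chordal.*

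Proof:

Each failed test adds a link to a local graph. The node sets are finite and fixed, so the algorithm halts. The last test changes nothing and certifies Requirement 1. Requirement 3 holds for every message.

The first run of CoTriangulate ends with graph-consistent graphs by Theorem 5(1). Suppose that some run does. A link that an agent gains between the end of that run and its next return either comes from its parent or enters LINK. So the returns of the next run are full, as are the messages of DistributeDlink. The proof of Theorem 5(1) uses nothing else, so the next run also ends with graph-consistent graphs. This gives Requirement 2.

For chordality, imagine one more depth-first traversal of the output, using the elimination orders of the last test and sending empty messages. No fill-in arises, and every message is full by Requirement 2. This is a tour that changes no graph, so the union is chordal by Proposition 4. The local graphs are chordal by the argument for Theorem 5(3). $\square$

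## 7 Conclusion

Cooperative triangulation can be verified by ordering the nodes by their last elimination. Each link is present when its first end retires, and so every cycle of length at least four receives a chord. The argument needs no separate treatment of two agents or of hyperstars. It applies to any walk on the hypertree in which every agent moves and sends a full message on its last move. In CoTriangulate the only last message that might not be full is the last call of the root, and making that one call full is enough for correctness.
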